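# A Flat Price Makes Near-Optimal Protection an Approximate Equilibrium in Locally Tree-Like Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents who share an epidemic risk choose their own protection, the outcome is inefficient. The efficient outcome protects particular agents, determined by the whole topology, and a regulator rarely knows that topology. We ask how much can be achieved by posting one price for everybody.

We work in the strong protection model of Lelarge and Bolot. Contagion probabilities are symmetric and at most $q$, the probability $p$ of a direct loss is small, and protection costs at most the loss $\ell$. The network is arbitrary, except that it must have large girth or small $q$, in both cases relative to $p$. We obtain three results. First, if protection is sold at the price $\ell\sqrt p$, there is a pure profile whose cost per agent is within $O(\ell\sqrt p)$ of the best that a fully informed planner can do, and in which no agent can reduce its own cost by a factor of more than $(1+q)^{1/4}+O(\sqrt p)$. Second, the factor $(1+q)^{1/4}$ cannot be improved at this price when $1/q$ is an integer larger than one. Third, when links are weak, every Nash equilibrium at this price is within a factor $(1+\mu)^2$ of the optimum, up to a small additive error. Here $-\mu$ is the lowest eigenvalue of the contagion matrix, and the order $\mu^2$ is attained. The main tools are a potential function and a maximum principle for the local mean field equations.

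**Keywords:** Security, Epidemics, Game Theory, Subsidies, Targeted immunization, Price of Anarchy.

## 1. Introduction

An agent who protects itself against a worm or a virus also protects the agents it would have infected. This external benefit depends on where the agent sits in the network. A remedy must therefore settle both how many agents invest and which ones. We show that, when direct attacks are rare and contagion is reciprocal, one price can approximately do both on a large class of networks.

Lelarge and Bolot [14] introduced a Local Mean Field (LMF) model for security investments on sparse random graphs. They showed that the market fails, and proposed insurance as a remedy [15]. Their game is defined on any graph, but in their analysis both the equilibrium and the planner protect a fraction of the agents chosen independently of the graph. Our benchmark is a planner who sees the graph and picks the best set.

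Later work suggests that this benchmark is hard to approach without knowing the network. When contagion is certain and starts from one random node, pure equilibria exist, but the price of anarchy can be linear in the number $n$ of agents [2]. It can be of order $\sqrt{n\Delta}$ for maximum degree $\Delta$, and lowering the cost of protection by a constant factor need not help [8]. Equilibria can show overinvestment as well as underinvestment, and optimal investments depend on centrality [1]. In linear-quadratic games, optimal interventions are computed from the eigenvectors of the network [9].

The positive results that we know of concern more special settings. Uniform vaccine subsidies have been studied under homogeneous mixing, where there is no position to target [4, 10]. When agents are described by their degree only, those of highest degree invest [11, 13]. A potential is known for a related game on the complete graph [18]. The closest analogue of our result comes from a different problem: in a linear-quadratic consumption game with symmetric influences, a monopolist's optimal prices do not depend on the network [5]. We know of no earlier result that compares a uniform price with optimal targeting on networks of general structure.

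Our argument rests on one observation. On a tree, the expected number of *redundant* infections that reach an agent is the partial derivative of a single function of the whole profile. When risks are small and come from many neighbors, this number is close to half the square of the agent's own risk. Agents who compare their risks with a common price therefore act almost as if they were minimizing this function plus a multiple of the number of investors. We show that, for a price that is small but much larger than the direct risk, this minimization solves the planner's problem up to a small additive error.

Section 2 describes the model. Section 3 sets up the LMF on a given network and states the potential and the maximum principle. Section 4 contains the results on prices; the main one is Proposition 4. Section 5 discusses their scope. All proofs are in the Appendix.

## 2. A model for epidemic risks and prices

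### 2.1 Epidemic model

The agents are the $n$ vertices of a finite simple graph $G=(V,E)$. Each edge has a contagion probability $q_{ij}=q_{ji}\in(0,1]$. We set $q_{ij}=0$ for all other pairs, and write $Q=(q_{ij})$ and $q=\max q_{ij}$. Degrees need not be bounded.

An agent is in state $S$ if it invests in protection and in state $N$ otherwise. Protection is strong, as in Case 1 of [14]: an agent in state $S$ is never infected. An agent in state $N$ suffers a direct loss with probability $p\in(0,1)$. An infected agent $j$ contaminates a neighbor $i$ in state $N$ with probability $q_{ij}$. All these trials are independent. The infected agents are those reached from a direct loss by a chain of contaminations.

A *profile* is a vector $x\in[0,1]^V$. Agent $i$ is in state $N$ with probability $x_i$, independently of everything else. The profile is *pure* if $x\in\{0,1\}^V$. We write $x^{i,0}$ and $x^{i,1}$ for $x$ with $x_i$ replaced by $0$ and by $1$. The *risk* $p_i^N(x)$ is the probability that $i$ is infected when it is in state $N$. It does not depend on $x_i$.

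### 2.2 Economic model for the agents and the regulator

Agents are risk neutral. An infection costs $\ell$ and protection costs $c$, where $0<c\le\ell$ as in [14]. Section 4.4 allows these values to vary across agents. The social cost and its optimum are
$$C(x)=\sum_i\big[(1-x_i)c+x_ip_i^N(x)\ell\big],\qquad C^*=\min_xC(x).\tag{1}$$
Since $C$ is affine in each coordinate, the minimum is attained at a pure profile.

The regulator offers protection to every agent at the price $\tau\ell$ and covers the difference $c-\tau\ell$. This is a transfer and does not enter (1). Agent $i$ pays $\tau\ell$ in state $S$ and expects to lose $p_i^N\ell$ in state $N$. For $\alpha\ge1$, a profile is an *$\alpha$-equilibrium* if, for every $i$,
$$x_i>0\ \Rightarrow\ p_i^N(x)\le\alpha\tau,\qquad\qquad x_i<1\ \Rightarrow\ p_i^N(x)\ge\tau/\alpha.\tag{2}$$
Thus no agent can reduce its cost by a factor of more than $\alpha$. For $\alpha=1$ these are the Nash equilibria. The tolerance is multiplicative, so (2) does not become easier to satisfy when the price is small.

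## 3. Local Mean Field model on a given network

### 3.1 The tree recursion

Fix a profile $x$. We associate with agent $i$ a random tree $T_i$ whose individuals are labelled by agents. The root has label $i$. Consider an individual with label $v$ and a neighbor $u$ of $v$ other than the label of its parent. The individual has a child with label $u$ with probability $q_{uv}x_u$. Each individual is *hit* with probability $p$. All these choices are independent. For $j\sim i$, the tree $T_{i\to j}$ is defined in the same way, except that its root has no child with label $j$.

Let $r_i$ and $m_{ij}$ be the probabilities that $T_i$ and $T_{i\to j}$ contain a hit individual, and put $a_{ij}=q_{ij}x_im_{ij}$. Then
$$1-m_{ij}=(1-p)\prod_{k\sim i,\ k\ne j}(1-a_{ki}),\qquad 1-r_i=(1-p)\prod_{k\sim i}(1-a_{ki}).\tag{3}$$
This is the tree recursion of [14], written for each link as in [12].

Truncating the trees shows that $m$ is the limit of the iteration of (3) started from $0$. All these quantities are non-decreasing in $x$. Moreover, $p\le m_{ij}\le r_i\le m_{ij}+a_{ji}$. We also have
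$$r_i\le p+\sum_ka_{ki},\qquad(1-r_i)\Big(p+\sum_ka_{ki}\Big)\le r_i,\tag{4}$$
and the same inequalities hold for $m_{ij}$ with the term $k=j$ omitted. The second one follows from $(1+\sum_l b_l)\prod_l(1-b_l)\le1$ for $b_l\in[0,1]$.

Let $L$ be the girth of $G$, with $L=\infty$ for a forest. The accuracy of the LMF is controlled by
$$\varepsilon=\frac1p\min\Big\{\frac{3q}{p^2},\ (1-p)^{L-1}\Big\}.\tag{5}$$
For fixed $p$, this is small when the girth is large, whatever $q$ is. It is also small when $q$ is small, whatever the graph is.

**Proposition 1.** *For every profile $x$, every agent $i$ and every $j\sim i$,*
$$(1-\varepsilon)r_i(x)\le p_i^N(x)\le r_i(x),\qquad a_{ji}(x^{i,0})\ge(1-\varepsilon)\,a_{ji}(x^{i,1}).$$

That message passing overestimates infection is known [12].

### 3.2 A potential

Let $Z_i$ be a sum of independent Bernoulli variables with parameters $p$ and $a_{ji}$, $j\sim i$. It counts the separate routes by which infection reaches $i$, so that $r_i=\mathbb P(Z_i\ge1)$. The *redundancy* at $i$ is
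$$g_i=\mathbb E\,(Z_i-1)_+=p+\sum_{j\sim i}a_{ji}-r_i.$$
It is non-decreasing in $x$. Define
$$\Phi(x,p)=\sum_ix_ig_i-\sum_{\{i,j\}\in E}q_{ij}x_ix_jm_{ij}m_{ji}.\tag{6}$$

**Proposition 2.** *The function $\Phi$ is non-negative and continuously differentiable on $[0,1]^V\times(0,1)$, with*
$$\frac{\partial\Phi}{\partial x_i}=g_i,\qquad\frac{\partial\Phi}{\partial p}\le\sum_ix_ir_i.$$

The function $\Phi$ is a Bethe free energy. The proof uses the familiar stationarity of such functions at fixed points of message passing [19], which here requires $q_{ij}=q_{ji}$.

### 3.3 A maximum principle

Agents respond to risk, while the potential responds to redundancy, so we need to compare the two. Since $p+\sum_ja_{ji}\le-\log(1-r_i)$, we have, for $r_i<1$,
$$g_i\le\frac{r_i^2}{2(1-r_i)}.\tag{7}$$
No converse holds agent by agent: a leaf attached to a risky neighbor has a high risk and almost no redundancy. A converse does hold for the network as a whole.

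**Proposition 3.** *Let $\psi\ge0$. If $g_i\le\psi$ for every $i$ with $x_i>0$, then for every agent $k$,*
$$x_kr_k\le p+\sqrt{2(1+q)\psi}.$$

## 4. Flat prices and the deployment of security

The results of this section concern the true risks and costs on the finite graph. Their errors are expressed through
$$\delta=\tau+\frac p\tau+\varepsilon.$$
This is small when the LMF is accurate and $p\ll\tau\ll1$.

### 4.1 A near-optimal approximate equilibrium

**Proposition 4.** *Suppose that $\delta\le1/10$, and let $\alpha=(1+q)^{1/4}/(1-\delta)$. At the price $\tau\ell$ there is a pure $\alpha$-equilibrium $x$ with*
$$C(x)\le C^*+4\delta\,\ell n.$$

For example, take $p\le1/900$ and $\tau=\sqrt p$. Suppose that
$$L\ge1+\frac3{2p}\log\frac1p\qquad\text{or}\qquad q\le\frac{p^{7/2}}3.$$
Then $\delta\le3\sqrt p$, and the excess cost per agent is at most $12\ell\sqrt p$. The price $\ell\sqrt p$ does not depend on the graph, on the contagion probabilities or on $c$. The factor $(1+q)^{1/4}$ is always below $1.19$, and it tends to $1$ as $q\to0$.

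**Remark 1.** The Erdős–Rényi graph $G(n,\lambda/n)$ of [14] has a bounded expected number of cycles shorter than any fixed length. Give protection free of charge to one agent on each such cycle. These agents invest, which amounts to deleting them, and deleting agents does not increase $C^*$. Proposition 4 then applies to the remaining graph for every $q$, at an extra expected cost that is bounded in $n$.

**Remark 2.** The term $\varepsilon$ cannot be dropped. Take the complete graph with $q=1$ and $n=\lceil6\tau/p\rceil$, where $\tau+p/\tau\le1/10$. In a pure $2$-equilibrium at most $3\tau/p$ agents are in state $N$, so the cost is at least $cn/2$. Protecting nobody costs only $O(\tau\ell n)$.

### 4.2 The tolerance cannot be reduced

**Proposition 5.** *Fix $c$ and $\ell$, and let $q=1/(d-1)$ for an integer $d\ge3$. Let $1\le\alpha<(1+q)^{1/4}$ and $1<\kappa<(1+q)/\alpha^4$. There are constants $\delta_0,b>0$ and networks of bounded degree, arbitrarily large girth and largest contagion probability $q$ with the following property. Whenever $\delta\le\delta_0$, every $\alpha$-equilibrium, pure or mixed, satisfies*
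$$C(x)\ge\kappa\,C^*+bn.$$

For these values of $q$, the factor $(1+q)^{1/4}$ is therefore the exact threshold at which near-optimal equilibria are guaranteed as $\delta\to0$. In particular, all exact Nash equilibria can lose a factor close to $1+q$. The networks in the proof use two values of the contagion probability.

### 4.3 All equilibria

We now bound the worst equilibrium. Let $-\mu\le0$ be the lowest eigenvalue of $Q$, and let $\nu=\max_i\sum_jq_{ij}^2$. If $\sum_jq_{ij}\le\lambda$ for all $i$, then $\nu\le\lambda q$, so $\nu$ is small when links are weak.

**Proposition 6.** *There is an absolute constant $K_0$ such that, if $\delta\le1/10$ and $1\le\alpha\le2$, every $\alpha$-equilibrium, pure or mixed, satisfies*
$$C(x)\le(1+\mu)^2\big(\alpha^4C^*+K_0(\delta+\nu)\ell n\big).$$
*Conversely, fix $c$, $\ell$, $\mu_0>1$ and $\kappa<\mu_0^2-1$. There is a sequence of instances with $\mu\to\mu_0$ and $\delta+\nu\to0$ that have Nash equilibria with $C(x)\ge\kappa C^*$ and with $C(x)/n$ bounded away from zero.*

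Suppose, for instance, that $q_{ij}=k_{ij}/n$ for $i\ne j$, where $(k_{ij})$ is positive semidefinite with bounded non-negative entries. This includes proportionate mixing and its sums over overlapping communities. For fixed $p$, the quantities $\mu$, $\nu$ and $\varepsilon$ are all $O(1/n)$. Hence, for small $p$ and large $n$, *every exact Nash equilibrium* at the price $\ell\sqrt p$ is within $O(\ell\sqrt p)$ per agent of optimal targeting.

The lowest eigenvalue is known to govern uniqueness in games with linear best replies [3]. Positive semidefinite mixing is known to make the effective reproduction number convex [7].

### 4.4 Heterogeneous agents

Let agent $i$ have its own cost and loss, with $0<c_i\le\ell_i\le\ell$, and put $c=\max_ic_i$. The social cost (1) is computed with $c_i$ and $\ell_i$. The regulator charges agent $i$ the price $\tau_i\ell_i$, where
$$\tau_i=\tau\sqrt{c_i/c},$$
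and $\tau_i$ replaces $\tau$ in (2). This rule still uses no information about the network.

**Proposition 7.** *Suppose that $\delta\le1/10$, and let $\alpha$ be as in Proposition 4. There is a pure profile with $C(x)\le C^*+4\delta\ell n$ in which $p_i^N\ge\tau_i/\alpha$ for agents in state $S$, and $p_i^N\le\alpha\tau_i+p+q\alpha\tau$ for agents in state $N$. If $\delta+q\to0$ and $\min_ic_i/c$ is bounded away from zero, this profile is a $(1+o(1))$-equilibrium.*

## 5. Discussion

In the unsubsidized interior equilibrium of [14], free riders raise their risk until their expected loss equals $c$. Society then pays as much as if everybody had invested. Free protection gives the same total cost, because everybody does invest. A small positive price avoids both outcomes. It keeps infections rare, and it lets the agents sort themselves by risk.

This sorting is close to the right one because contagion is reciprocal: an agent who is easily reached by an epidemic also spreads it easily. A first-order version of this fact is well known. The effect of a node on the leading eigenvalue of a symmetric matrix is governed by the square of its eigenvector entry [16]. That is a local condition in a non-convex problem. The potential gives a comparison with the global optimum.

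The results have several limits. The errors are additive and are useful only when direct losses are rare. The regulator pays almost the whole cost for those who invest. Proposition 4 shows that a good approximate equilibrium exists, but not that agents will reach it, and Proposition 6 shows that bad equilibria can exist when $\mu$ is large. Weak protection and asymmetric contagion are not covered. Finally, we do not know whether some exact Nash equilibrium always comes within the factor $1+q$ of Proposition 5.

## References

[1] D. Acemoglu, A. Malekian, A. Ozdaglar. Network security and contagion. *J. Economic Theory* 166, 2016.

[2] J. Aspnes, K. Chang, A. Yampolskiy. Inoculation strategies for victims of viruses and the sum-of-squares partition problem. *J. Computer and System Sciences* 72, 2006.

[3] Y. Bramoullé, R. Kranton, M. D'Amours. Strategic interaction and networks. *American Economic Review* 104, 2014.

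[4] D. Brito, E. Sheshinski, M. Intriligator. Externalities and compulsory vaccinations. *J. Public Economics* 45, 1991.

[5] O. Candogan, K. Bimpikis, A. Ozdaglar. Optimal pricing in networks with externalities. *Operations Research* 60, 2012.

[6] J.-F. Delmas, D. Dronnier, P.-A. Zitt. Vaccinating according to the maximal endemic equilibrium achieves herd immunity. arXiv:2211.15463.

[7] J.-F. Delmas, D. Dronnier, P.-A. Zitt. Effective reproduction number: convexity, concavity and invariance. arXiv:2110.12693.

[8] M. DiCicco, H. Poskanzer, D. Reichman. Inoculation strategies for bounded degree graphs. arXiv:2304.12303.

[9] A. Galeotti, B. Golub, S. Goyal. Targeting interventions in networks. *Econometrica* 88, 2020.

[10] M. Goodkin-Gold, M. Kremer, C. Snyder, H. Williams. Optimal vaccine subsidies for endemic and epidemic diseases. NBER Working Paper 28085, 2020.

[11] A. Hota, S. Sundaram. Game-theoretic vaccination against networked SIS epidemics and impacts of human decision-making. arXiv:1703.08750.

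[12] B. Karrer, M. Newman. Message passing approach for general epidemic models. *Physical Review E* 82, 2010.

[13] M. Leduc, R. Momot. Strategic investment in protection in networked systems. *Network Science* 5, 2017.

[14] M. Lelarge, J. Bolot. A local mean field analysis of security investments in networks. *NetEcon*, 2008.

[15] M. Lelarge, J. Bolot. Economic incentives to increase security in the Internet: the case for insurance. *INFOCOM*, 2009.

[16] J. Restrepo, E. Ott, B. Hunt. Characterizing the dynamical importance of network nodes and links. *Physical Review Letters* 97, 2006.

[17] A. Saade, F. Krzakala, L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NIPS*, 2014.

[18] S. Trajanovski, Y. Hayel, E. Altman, H. Wang, P. Van Mieghem. Decentralized protection strategies against SIS epidemics in networks. arXiv:1409.1730.

[19] J. Yedidia, W. Freeman, Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Information Theory* 51, 2005.

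## 6. Appendix

### 6.1 Proof of Proposition 1

Put $i$ in state $N$ and search backwards for a source of infection. Initially only $i$ is discovered. When an agent is discovered, we reveal whether it has a direct loss, and we stop if it does. Discovered agents are scanned in order of discovery. Scanning $v$ consists of one trial for each undiscovered neighbor $u$. The trial succeeds, and $u$ is discovered, if $u$ is in state $N$ and would contaminate $v$. Only the outcome of the trial is revealed. Agent $i$ is infected exactly when the search finds a direct loss.

Let $\pi=\prod(1-q_{uv'})$, the product being over the agents $v'$ whose earlier trials towards $u$ failed. Given the past, the present trial succeeds with probability $q_{uv}x_u\theta$, where
$$\theta=\frac{\pi}{1-x_u+x_u\pi}\in[\pi,1].$$
The search can therefore be realized by exploring $T_i$ breadth first and pruning it. A child whose label is already discovered is pruned. Any other child is pruned with probability $1-\theta$. It follows that $p_i^N\le r_i$, and that $r_i-p_i^N$ is at most the probability that a pruning occurs before the search ends.

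Let $H_k$ be the event that at least $k$ individuals are discovered and none of the first $k$ is hit. Then $\mathbb P(H_k)\le(1-p)^k$.

A pruning of the first kind comes from a trial between two discovered agents. At most $2(k-1)$ such trials involve the $k$th discovered agent and an earlier one. They take place only on $H_k$, and each produces a child with probability at most $q$. For the second kind, when $k$ agents are discovered, the next child with a new label is pruned with probability at most $1-\pi\le(k-1)q$. A union bound over the first pruning gives
$$r_i-p_i^N\le3q\sum_{k\ge1}(k-1)(1-p)^k\le3q/p^2.$$
Also, a pruning with $k$ discovered agents exhibits a cycle on at most $k+1$ vertices. It thus requires $H_{L-1}$. Hence $r_i-p_i^N\le p\varepsilon\le\varepsilon r_i$.

For the last inequality, explore $T_{j\to i}$ under $x^{i,1}$, without pruning. Deleting the individuals with label $i$ and their descendants gives the tree under $x^{i,0}$. The two outcomes differ only if an individual with label $i$ is born before a hit is found. This has probability at most $\sum_kq(1-p)^k\le q/p$.

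The labels of the ancestors of such an individual form a non-backtracking walk $i,j,\dots,i$, which contains a cycle. There are thus at least $L-1$ ancestors, and the probability is also at most $(1-p)^{L-1}$. Therefore
$$m_{ji}(x^{i,1})-m_{ji}(x^{i,0})\le p\varepsilon\le\varepsilon\,m_{ji}(x^{i,1}).$$
Multiplying by $q_{ij}x_j$ completes the proof. ∎

### 6.2 Proof of Proposition 2

Generate the trees for $(x,p)$ and $(x',p')$ from the same uniform variables, and explore them until the first hit or disagreement. On average at most $1/p$ individuals are examined, and each uses at most $n$ variables. Hence
$$|m_{ij}(x,p)-m_{ij}(x',p')|\le\frac np\max\big(\|x-x'\|_\infty,|p-p'|\big).$$

Consider the following polynomial, which has one variable $y_{ij}$ for each directed edge:
$$B(x,p,y)=\sum_ix_i\Big[p-1+\sum_{j\sim i}q_{ij}y_{ji}+(1-p)\prod_{j\sim i}(1-q_{ij}y_{ji})\Big]-\sum_{\{i,j\}\in E}q_{ij}y_{ij}y_{ji}.$$
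At $y_{ij}=x_im_{ij}(x,p)$ it equals $\Phi(x,p)$. At the same point, (3) gives
$$\frac{\partial B}{\partial y_{ji}}=q_{ij}\Big(x_i\Big[1-(1-p)\prod_{k\sim i,\,k\ne j}(1-q_{ik}y_{ki})\Big]-y_{ij}\Big)=0.$$
Since $y$ is locally Lipschitz in $(x,p)$, its variation contributes only at second order. So $\Phi$ is differentiable, with
$$\frac{\partial\Phi}{\partial x_i}=\frac{\partial B}{\partial x_i}=g_i,\qquad\frac{\partial\Phi}{\partial p}=\sum_ix_i\Big(1-\prod_{j\sim i}(1-a_{ji})\Big)\le\sum_ix_ir_i.$$
These derivatives are continuous. Finally, $\Phi(0,p)=0$ and $g_i\ge0$, so $\Phi\ge0$. ∎

### 6.3 Proof of Proposition 3

Since $2(z-1)\ge z$ for $z\ge2$, every agent satisfies
$$2g_i\ge\mathbb E[Z_i;\,Z_i\ge2]\ge\sum_{j\sim i}a_{ji}m_{ij}.\tag{8}$$

We may assume that $x\ne0$. We may also assume that all coordinates of $x$ are less than $1$. Indeed, the hypothesis holds for $sx$ when $0<s<1$, by monotonicity, and the conclusion passes to the limit $s\to1$.

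Choose $i$ to maximize $(1+x_i)r_i$ among the agents with $x_i>0$. We claim that
$$r_i\le(1+q)m_{ij}\quad\text{for every }j\sim i.$$
If $x_j=0$, then $r_i=m_{ij}$. Otherwise write $t=q_{ij}$, $M=m_{ji}$ and $M'=m_{ij}$. By (3),
$$r_i=M'+tx_jM(1-M'),\qquad r_j=M+tx_iM'(1-M).\tag{9}$$
Expanding both sides verifies the identity
$$(1+x_j)r_j-(1+x_i)r_i=(1-tx_j)\big[M(1-M')-x_iM'\big]+(1-tx_i)\big[x_jM-M'(1-M)\big].$$
The left side is at most $0$, and both $1-tx_j$ and $1-tx_i$ are positive. So one of the two square brackets is at most $0$. In either case $x_jM(1-M')\le M'$, and the claim follows from (9).

Now (8) and (4) give
$$2\psi\ge\frac{r_i}{1+q}\sum_ja_{ji}\ge\frac{(r_i-p)^2}{1+q}.$$
Thus $r_i\le p+\sqrt{2(1+q)\psi}$. For any $k$ with $x_k>0$, we have $2x_kr_k\le(1+x_k)r_k\le2r_i$. ∎

### 6.4 Proof of Proposition 4

Put $\beta=(1+q)^{1/4}$ and $\psi=\tau^2/(2\beta^2)$, so that $\sqrt{2(1+q)\psi}=\beta\tau$. For a direct loss probability $t\in(0,p]$, let
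$$F(x,t)=\Phi(x,t)+\psi\sum_i(1-x_i).$$
We show that any minimizer of $F(\cdot,p)$ over pure profiles has the required properties.

*Step 1: a comparison profile.* Let $x^*$ be a pure optimum, with LMF quantities $r^*,m^*,a^*$. We protect each remaining agent with probability equal to its LMF risk, a device used for SIS epidemics in [6]. Set
$$\hat x_i=x_i^*(1-r_i^*),\qquad H=\sum_i(1-\hat x_i).$$
Proposition 1 gives $r_i^*\le p_i^N(x^*)+\varepsilon$. Since $c\le\ell$,
$$cH\le C^*+\varepsilon cn.\tag{10}$$

We claim that $\hat x_im_{ij}(\hat x,t)\le(t/p)\,x_i^*m_{ij}^*$ for all directed edges. This holds at the start of the iteration of (3). If it holds at one stage, then by (4) and $m_{ij}^*\le r_i^*$, the left side at the next stage is at most
$$\hat x_i\,\frac tp\Big(p+\sum_{k\ne j}a_{ki}^*\Big)\le\frac tp\,x_i^*(1-m_{ij}^*)\Big(p+\sum_{k\ne j}a_{ki}^*\Big)\le\frac tp\,x_i^*m_{ij}^*.$$
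This proves the claim. Hence every $a_{ij}(\hat x,t)$ tends to $0$ with $t$, and so does every $g_i(\hat x,t)$. Since $0\le\Phi\le\sum_ig_i$, we get $F(\hat x,t)\to\psi H$ as $t\to0$.

*Step 2: restoring the direct losses.* The function $W(t)=\min_{x\in[0,1]^V}F(x,t)$ is continuous on $(0,p]$. We have $\partial F/\partial x_i=g_i-\psi$, so at a minimizer $x_i>0$ implies $g_i\le\psi$. By Propositions 2 and 3, $\partial F/\partial t\le n(p+\beta\tau)$ at that minimizer. The upper right Dini derivative of $W$ therefore obeys the same bound, and
$$W(p)\le F(\hat x,t)+np(p+\beta\tau)\quad\text{for all }t\in(0,p].$$
Let $t\to0$. Since $\beta\le2^{1/4}$ and $p/\tau\le1/10$,
$$\frac{W(p)}\psi\le H+2\beta^2\,\frac p\tau\Big(\frac p\tau+\beta\Big)n\le H+\frac{4p}\tau\,n.\tag{11}$$

*Step 3: rounding.* From now on $t=p$. By Proposition 1, the variable $Z_i$ under $x^{i,0}$ stochastically dominates the variable $Z'$ obtained from $Z_i$ under $x^{i,1}$ by keeping each route independently with probability $1-\varepsilon$. Suppose that there are $k\ge1$ routes, and let $\xi_1,\dots,\xi_k$ indicate those kept. Then $(Z'-1)_+\ge\xi_1(\xi_2+\dots+\xi_k)$. Taking expectations,
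$$g_i(x^{i,0})\ge(1-\varepsilon)^2g_i(x^{i,1}).\tag{12}$$

Start from a minimizer over $[0,1]^V$ and round its coordinates one at a time. If $g_i(x^{i,0})\ge\psi$, then $F$ is non-decreasing in $x_i$, and we set $x_i=0$. Otherwise (12) gives
$$\partial F/\partial x_i\le\big((1-\varepsilon)^{-2}-1\big)\psi\le3\varepsilon\psi$$
for all values of $x_i$, and we set $x_i=1$. In total $F$ increases by at most $3\varepsilon\psi n$.

Now let $x$ minimize $F$ over pure profiles. By (11) and $\Phi\ge0$,
$$\sum_i(1-x_i)\le H+\Big(\frac{4p}\tau+3\varepsilon\Big)n.\tag{13}$$

*Step 4: incentives.* If $x_i=1$, minimality and the monotonicity of $g_i$ give $g_i(x^{i,0})\le\psi$. Then (12) gives $g_i(x)\le\psi/(1-\varepsilon)^2$. By Propositions 1 and 3, every agent in state $N$ satisfies
$$p_i^N(x)\le r_i(x)\le p+\frac{\beta\tau}{1-\varepsilon}\le\frac{\beta\tau}{1-\delta}=\alpha\tau.$$

If $x_i=0$, minimality gives $g_i(x^{i,1})\ge\psi$. Let $r=r_i(x^{i,1})$. Either $r\ge\tau$, or (7) gives $r^2\ge2\psi(1-\tau)$. In both cases $r\ge(1-\tau)\tau/\beta$. Since $p_i^N$ does not depend on $x_i$,
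$$p_i^N(x)\ge(1-\varepsilon)(1-\tau)\tau/\beta\ge\tau/\alpha.$$

So $x$ is an $\alpha$-equilibrium. Its expected losses are at most $\alpha\tau\ell n\le2\tau\ell n$. With (10) and (13),
$$C(x)\le C^*+(4p/\tau+4\varepsilon)cn+2\tau\ell n\le C^*+4\delta\ell n.\qquad∎$$

### 6.5 Proof of Proposition 5

*The networks.* Choose $0<w<\alpha^{-2}$ with $(1+q)w^2>\kappa$. Choose an integer $R\ge2$, and then an integer $k\ge d$, so large that
$$\kappa':=\frac{w^2(1-2/k)}{(1+q)^{-1}+2q^{R-1}+2d^R/k}>\kappa.$$

The agents form two sets $V_1$ and $V_2$. The set $V_1$ induces a $d$-regular graph with contagion probability $q$. Each agent of $V_2$ has $k$ neighbors, all in $V_1$, and each agent of $V_1$ has one neighbor in $V_2$. The links between the two sets have probability $w/k\le q$.

Thus $n_2:=|V_2|=n/(k+1)$, and $\sum_jq_{ij}\le2$ for every $i$. Such a graph exists, with $V_1$ made of $k$ copies of the complete graph on $d+1$ vertices. Its finite covers have the same description, and every finite graph has finite covers of arbitrarily large girth.

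If exactly the agents of $V_2$ invest, the trees $T_{i\to j}$ inside $V_1$ are Galton–Watson trees with binomial offspring of mean $(d-1)q=1$. They are finite almost surely. Since $p\le\delta^2$, Proposition 1 gives
$$C^*\le cn_2+o(1)\,n\quad\text{as }\delta\to0,\tag{14}$$
uniformly over these networks.

Let $x$ be an $\alpha$-equilibrium. By (4) and Proposition 1, an agent of $V_2$ has risk at most $p+w\alpha\tau/(1-\varepsilon)$. This is less than $\tau/\alpha$ for small $\delta$. So nobody in $V_2$ invests. It remains to show that many agents of $V_1$ must do so.

*A quadratic inequality.* Consider any pure profile whose set $S$ of investors is contained in $V_1$. Let $s=|S|$ and $U=V\setminus S$. For an edge $\{i,j\}$ in $U$ with $t=q_{ij}$, (9) gives
$$r_j-tr_i=(1-t^2)m_{ji}-t(1-t)m_{ij}m_{ji}.$$
Hence $a_{ji}\ge t(r_j-tr_i)/(1-t^2)$. On the other hand, (4) gives
$$\sum_ja_{ji}\le r_i\Big(1+\sum_{j\in U}q_{ij}r_j\Big).$$
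Let $f\in[0,1]^U$. Multiply the last inequality by $f_i^2/r_i$, sum over $i\in U$, and use $f_i^2r_j/r_i+f_j^2r_i/r_j\ge2f_if_j$. We obtain
$$\mathcal E:=\sum_{i\in U}f_i^2-\sum_{\{i,j\}\in E,\ i,j\in U}J_{ij}\ \ge\ -2\sum_{j\in U}r_j,\tag{15}$$
where, with $t=q_{ij}$,
$$J_{ij}=\frac{2tf_if_j-t^2(f_i^2+f_j^2)}{1-t^2}=\frac t{1+t}(f_i^2+f_j^2)-\frac t{1-t^2}(f_i-f_j)^2.$$
The form $\mathcal E$ is a weighted Bethe Hessian [17].

*A test vector.* Put $f=w$ on $V_2$. For an agent of $V_1$ at distance $h\ge1$ from $S$ in the graph induced by $V_1$, put $f=1-q^h/(1+q)$ if $h<R$, and $f=1$ otherwise.

Since $q/(1+q)=1/d$, the vertices and edges inside $V_1\setminus S$ contribute to $\mathcal E$ the amount
$$\frac1d\sum_{i\in V_1\setminus S}f_i^2\,|\{j\in S:j\sim i\}|+\frac q{1-q^2}\sum_{\text{edges in }V_1\setminus S}(f_i-f_j)^2.$$
The first term is at most $s/(1+q)^2$. At most $sdq^{-h}$ edges join distances $h$ and $h+1$. Along them, $f$ changes by $q^h(1-q)/(1+q)$ if $h<R-1$, and by $q^{R-1}/(1+q)$ if $h=R-1$. It is constant along all other edges. As $qd/(1-q^2)=1/(1-q)\le2$, the second term is at most $sq/(1+q)^2+2sq^{R-1}$. The contribution is therefore at most
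$$s\big((1+q)^{-1}+2q^{R-1}\big).$$

An edge from $V_2$ to $j\in V_1\setminus S$ has $J_{ij}\ge(2w^2/k)(f_j-1/k)\ge0$. All but at most $sd^R$ of the $kn_2$ edges leaving $V_2$ end at an agent of $U$ with $f_j=1$. So $V_2$ and its edges contribute at most
$$w^2n_2-2w^2n_2(1-1/k)+2sd^R/k.$$

Combining these bounds with (15),
$$s\Big(\frac1{1+q}+2q^{R-1}+\frac{2d^R}k\Big)\ge w^2(1-2/k)\,n_2-2\sum_{j\in U}r_j.$$
Now draw the pure profile according to $x$. By Proposition 1,
$$\mathbb E\sum_{j\in U}r_j\le\frac1{1-\varepsilon}\sum_jx_jp_j^N(x)\le\frac{\alpha\tau n}{1-\varepsilon}.$$
Thus $C(x)\ge c\,\mathbb Es\ge\kappa'cn_2-O(\delta)n$. Since $\kappa'>\kappa$ and $n_2=n/(k+1)$, comparison with (14) completes the proof. ∎

### 6.6 Proof of Proposition 6

For any profile, put $y_i=x_ir_i$. From $r_j-a_{ij}\le m_{ji}\le r_j$ we get
$$q_{ij}y_j-q_{ij}^2y_i\le a_{ji}\le q_{ij}y_j.$$
Together with (4), this gives
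$$(Qy)_i\ge r_i-p,\qquad(1-r_i)(Qy)_i\le(1+\nu)r_i.\tag{16}$$

*Upper bound.* Let $x^*$, $\hat x$ and $H$ be as in Section 6.4, and let $y_i^*=x_i^*r_i^*$. If $\hat x_i>0$, then $y_i^*>0$, and (16) gives $(Qy^*)_i/y_i^*\le(1+\nu)/\hat x_i$. Let $f$ vanish wherever $\hat x$ does. Using $2f_if_j\le f_i^2y_j^*/y_i^*+f_j^2y_i^*/y_j^*$ on the support of $\hat x$, we obtain
$$f^\top Qf\le(1+\nu)\sum_{i:\hat x_i>0}f_i^2/\hat x_i.\tag{17}$$

Let $x$ be an $\alpha$-equilibrium. Put
$$\rho_i=\alpha r_i(x)/\tau,\qquad v_i=x_i\rho_i,\qquad K=\alpha^2/(1-\varepsilon)\le5.$$
By (2) and Proposition 1, $\rho_i\ge1$ when $x_i<1$, and $\rho_i\le K$ when $x_i>0$. Let $u_i^+=(\hat x_i-x_i)_+$ and $u_i^-=(x_i-\hat x_i)_+$, and define
$$P=\sum_ix_i\rho_i^2,\qquad A=\sum_iu_i^+,\qquad D=\sum_iu_i^-\rho_i^2.$$
All three are $O(n)$. The implicit constants in this part of the proof are absolute.

We apply (17) to $f=v+h$, where
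$$h_i=su_i^+-u_i^-\rho_i,\qquad s=\frac1{1+\mu}.$$
If $x_i\ge\hat x_i$, then $f_i=\hat x_i\rho_i$. Otherwise $f_i=x_i\rho_i+su_i^+$, and the Cauchy–Schwarz inequality gives $f_i^2/\hat x_i\le x_i\rho_i^2+s^2u_i^+$. In particular $0\le f_i\le6$, and $f$ vanishes wherever $\hat x$ does. Hence
$$f^\top Qf\le P-D+s^2A+O(\nu)n.$$

For a lower bound, write $f^\top Qf=2f^\top Qv-v^\top Qv+h^\top Qh$. The first inequality of (16) gives
$$f^\top Qv\ge\sum_if_i\rho_i-O(\delta)n\ge P-D+sA-O(\delta)n.$$
Since $r_i\le3\tau$ when $x_i>0$, the second gives $v^\top Qv\le P+O(\delta+\nu)n$. Finally,
$$h^\top Qh\ge-\mu\|h\|^2\ge-\mu(s^2A+D).$$

Comparing the two bounds on $f^\top Qf$, we find
$$\big(2s-(1+\mu)s^2\big)A\le(1+\mu)D+O(\delta+\nu)n.$$
The coefficient of $A$ equals $1/(1+\mu)$. Also, $D\le K^2\sum_iu_i^-$ and $\sum_iu_i^-\le H$. Therefore
$$\sum_i(1-x_i)=H+A-\sum_iu_i^-\le(1+\mu)^2K^2H+(1+\mu)\,O(\delta+\nu)n.$$
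The expected losses are at most $2\tau\ell n$, and $K^2=\alpha^4+O(\varepsilon)$. The bound now follows from (10).

*Lower bound.* Choose $w>1$ with $(\mu_0^2-1)/w^2>\kappa$, and let $M=\mu_0^2/w$. Take the complete bipartite graph with $n_h$ hubs, $n_l$ leaves and uniform contagion probability $q$. Let $p\to0$, with
$$\tau=\sqrt p,\qquad q=p^4,\qquad qn_h\to w,\qquad qn_l\to M.$$
Then $\delta+\nu\to0$ and $\mu=q\sqrt{n_hn_l}\to\mu_0$.

Put every hub in state $N$, and each leaf in state $N$ with probability $z$. Write $r_h$ and $r_l$ for the LMF risks. Whenever the true risk of a leaf is at most $\tau$, Proposition 1 and (16) give
$$wr_h\le(1+o(1))r_l,\qquad Mzr_l\le(1+o(1))r_h.$$
In that case the hubs have risk below $\tau$, and $z\le(1+o(1))/\mu_0^2<1$.

The risk of a leaf therefore exceeds $\tau$ at $z=1$. At $z=0$ it is at most $(1+qn_h)p<\tau$. By continuity it equals $\tau$ for some $z$, and this profile is a Nash equilibrium. Its cost is at least $cn_l(1-\mu_0^{-2}-o(1))$, which is of order $n$.

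Protecting the hubs gives $C^*\le cn_h+p\ell n_l$. The ratio of the two costs is thus at least $(\mu_0^2-1)/w^2-o(1)$, which eventually exceeds $\kappa$. ∎

### 6.7 Proof of Proposition 7

Repeat Section 6.4 with
$$F=\Phi+\sum_i\psi_i(1-x_i),\qquad\psi_i=\psi\,\frac{c_i}c=\frac{\tau_i^2}{2\beta^2},\qquad H=\sum_i\frac{c_i}c(1-\hat x_i).$$
Inequality (10) holds because $c_i\le\ell_i$. In Steps 2 and 3, the threshold of agent $i$ becomes $\psi_i\le\psi$, so the error bounds are unchanged. They give (13) with $\sum_i(c_i/c)(1-x_i)$ on the left.

Step 4 gives $p_i^N\ge\tau_i/\alpha$ for agents in state $S$. For agents in state $N$ it gives $r_i\le\alpha\tau$ and $g_i\le\psi_i/(1-\varepsilon)^2$. The bound on $C(x)$ follows as before.

It remains to sharpen the bound for agents in state $N$. We have $a_{ji}\le q\alpha\tau$, so $m_{ij}\ge r_i-q\alpha\tau$. If $r_i\ge p+q\alpha\tau$, then (8) and (4) give
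$$2g_i\ge(r_i-p)(r_i-q\alpha\tau)\ge(r_i-p-q\alpha\tau)^2.$$
In all cases, $p_i^N\le r_i\le\sqrt{2g_i}+p+q\alpha\tau\le\alpha\tau_i+p+q\alpha\tau$. The last assertion follows on dividing by $\tau_i$. ∎
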